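\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,esint}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\inn}{\operatorname{int}}

\title{Copy Probabilities and Generalization for Flow Matching\\ with Low-Order Regularizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Flow matching reproduces its training data unless the learning problem is regularized.
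A penalty on the derivatives of order $k$ of the velocity stabilizes the $D$-dimensional problem if $2k>D$.
For $2k<D$, which covers every fixed order in high dimensions, the regularized velocity approaches the memorizing velocity at the end of the flow.
We determine how often its flow returns an exact copy of a training point.
We consider $1\le k<D/2$, $N$ samples of a smooth compactly supported density $\pi$, and a time-independent weight $\lambda$ with $\lambda\to0$ and $N\lambda^{D/(2k)}\to\infty$.
All but a vanishing fraction of the training points $x_i$ are then atoms of the generated law, with masses of order $\pi(x_i)(N\lambda)^{-D/(D-2k)}$.
For $k=1$, and for every $k$ if the Gaussian latent is truncated to a ball, the ratio converges to a constant that is independent of $\pi$, and the mass of a duplicated point grows like its multiplicity to the power $D/(D-2k)$.
Nevertheless, the generated law converges to $\pi$ in total variation.
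A gradient penalty with a weight that is constant in time therefore suffices for generalization in every dimension $D\ge3$.
\end{abstract}

\section{Introduction}\label{sec:intro}

A generative model is trained on samples $x_1,\dots,x_N\in\R^D$ of a distribution $\pi$ and should produce new samples of $\pi$.
Flow matching~\cite{albergo,lipman,liu} fits a velocity field by least squares and integrates it from a latent sample at $t=0$ to $t=1$.
The exact minimizer $v_N$ of the empirical loss fails at this task, because its flow ends at a training point almost surely~\cite{baptista,gao}.
Trained models lie between the two extremes.
A small share of their outputs are copies~\cite{carlini}, and duplicated training points are copied more often~\cite{somepalli}.
For language models, the observed growth with the number of duplicates is superlinear~\cite{kandpal}.

Ruthotto and Treister~\cite{rt} add the squared $H^k$ seminorm of the velocity, with a weight $\lambda$, to the loss.
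For $2k>D$, they prove that the minimizer is stable in the data, uniformly in time.
For $2k<D$ and a bounded weight, they prove that it converges to $v_N$ in the norm of the loss as $t\to1$~\cite[Prop.~3.5]{rt}.
This dichotomy suggests that a regularizer of fixed order and bounded weight is of no use in high dimensions.
It concerns only the field, however, and the convergence of the generated law is left open for every $k$~\cite[Sec.~6]{rt}.

In this paper, we ask with what probability the regularized flow copies a given training point when $2k<D$.
Near an isolated training point, the data term overcomes the regularizer once $1-t$ falls below
\[
r=(N\lambda)^{-1/(D-2k)}.
\]
From then on, the point traps the trajectories within a distance of order $r$.
We show that the samples are already distributed approximately as $\pi$ at this time, so the point $x_i$ collects a mass of order $\pi(x_i)r^D$.
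At late times the loss sees only these traps, whereas most samples miss them if $Nr^D$ is small.

Other analyses of memorization treat the unregularized flow~\cite{baptista,gao}, minimum-norm shallow networks on structured data~\cite{zeno}, or the effect of the model size~\cite{buchanan}.
Farghly et al.~\cite{farghly} show that the empirical and the population score matching losses cannot both be small at low noise levels.
This does not exclude convergence of the deterministic sampler in total variation.
Penalties on the Jacobian of the score have been used to estimate the dimension of the data~\cite{yeats}, and penalties that encode constraints on the samples are analyzed in the Wasserstein distance in~\cite{kunkel}.
To our knowledge, the atoms of the law generated by a derivative-regularized flow have not been studied.

Our proofs borrow two ideas.
The first is the treatment of many small obstacles by a one-obstacle problem and an energy comparison, which is classical in homogenization~\cite{cioranescu,rauch}.
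Obstacles and their capacities have also been used for regression in Sobolev spaces without point values~\cite{talwai}.
The second is that an estimator may fit the data exactly on a small set and still be consistent, as regression with singular kernels does~\cite{belkin}.
For a flow, an error estimate for the field in $L^2$ is not enough, and we must control the Jacobian along the rare trajectories that end at a training point.

Our main contribution is a description of the generated law $p$ for $1\le k<D/2$ as $\lambda\to0$ and $n=N\lambda^{D/(2k)}\to\infty$. In particular,
\begin{itemize}
\item for all but a vanishing fraction of the training points,
\[
V_--o(1)\le\frac{p(\{x_i\})}{\pi(x_i)\,(a_i/\lambda)^{D/(D-2k)}}\le V_++o(1),
\]
where $a_i$ is the weight of $x_i$ in the training set, equal to $1/N$ without duplicates (Theorem~\ref{thm:copy}). The constants $0<V_-\le V_+<\infty$ do not depend on $\pi$, and they coincide for $k=1$ and for the latent supported in a ball (Proposition~\ref{prop:volume});
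\item $p$ converges to $\pi$ in total variation (Theorem~\ref{thm:tv}). With $h=\lambda^{1/(2k)}$, the conditions on $\lambda$ read $h\to0$ and $Nh^D\to\infty$, as for a kernel density estimate with bandwidth $h$~\cite{devroye};
\item the total copy probability is at least of order $n^{-2k/(D-2k)}$, so the condition $n\to\infty$ cannot be replaced by a constant lower bound on $n$ (Corollary~\ref{cor:total}).
\end{itemize}

Section~\ref{sec:setup} defines the problem and the generated law.
Section~\ref{sec:cell} studies the flow near one training point, and Section~\ref{sec:random} estimates the field for random data.
Section~\ref{sec:main} combines the two, and Section~\ref{sec:summary} lists open problems.

\section{Regularized Flow Matching}\label{sec:setup}

We recall the problem of~\cite{rt}, without its optional mass term, in Section~\ref{sec:formulation} and define the generated law in Section~\ref{sec:law}.

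\subsection{Variational Formulation}\label{sec:formulation}

Let $\Omega=[-L,L]^D$ and $R_0=\operatorname{diam}(\Omega)$.
Throughout, $\sigma=1-t$.
We write $B(x,R)$ for the open ball, $B_R=B(0,R)$, $\fint$ for an average, and $|w|_{H^k}^2=\int|\nabla^kw|^2$ with the Frobenius norm.
We make the following assumptions.
\begin{enumerate}
\item[(A1)] The order satisfies $1\le k<D/2$. The latent density $K$ is the standard Gaussian conditioned on $S$, where $S$ is either $\Omega$, as in~\cite{rt}, or the closed ball of radius $L$.
\item[(A2)] The training points are independent with a density $\pi\in C^{2k}(\R^D)$ supported in $\Omega$. They carry deterministic weights $a_i$ with $\sum_ia_i=1$ and $1/\bar a\le Na_i\le\bar a$ for a fixed $\bar a$.
\item[(A3)] The weight $\lambda$ of the regularizer does not depend on $t$. Limits are taken along any sequence of pairs $(N,\lambda)$ with $\lambda\to0$ and $n=N\lambda^{D/(2k)}\to\infty$.
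\end{enumerate}
Unequal weights $a_i$ describe training sets with duplicates of bounded multiplicity.

With $K_\sigma=\sigma^{-D}K(\cdot/\sigma)$, the empirical path and velocity are given by
\begin{equation}\label{eq:empirical}
\rho_N(x,t)=\sum_ia_iK_\sigma(x-tx_i),\qquad
(\rho_Nv_N)(x,t)=\sum_ia_iK_\sigma(x-tx_i)\,\frac{x_i-x}{\sigma}.
\end{equation}
The population path and velocity satisfy $\rho=\E\rho_N$ and $\rho v_\pi=\E[\rho_Nv_N]$.
We set each velocity to zero where its density vanishes.
At $x=tx_i+\sigma z$ with $z\in S$, we have $(x_i-x)/\sigma=x_i-z$, so $|v_N|,|v_\pi|\le R_0$.
The density $\rho\le\min(\sigma^{-D}\|K\|_\infty,t^{-D}\|\pi\|_\infty)$ is bounded uniformly in $t$.

The regularized velocity $v_t$ at time $t<1$ minimizes
\begin{equation}\label{eq:J}
J_t(w)=\sum_ia_i\int|w(tx_i+\sigma z)-(x_i-z)|^2K(z)\,dz+\lambda|w|_{H^k(\Omega)}^2
\end{equation}
over $H^k(\Omega)^D$.
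The first term differs from $\|w-v_N\|_{L^2(\rho_N)}^2$ by a constant.
We write
\[
\cN(w;O)=\int_O\big(\rho_N|w|^2+\lambda|\nabla^kw|^2\big)\,dx.
\]
For each $t<1$, the form $\cN(\cdot\,;\Omega)$ is coercive on $H^k(\Omega)^D$~\cite[Lem.~3.1]{rt}; unequal weights change it only by a bounded factor.
Hence $\|w-g\|_{L^2(\rho_N)}^2+\lambda|w|_{H^k}^2$ has a unique minimizer $w=\mathcal R_tg$, which is linear in $g$, and $v_t=\mathcal R_tv_N$.
The Euler--Lagrange equation, and the bound obtained by testing its weak form with $w$, are
\begin{equation}\label{eq:EL}
\rho_N(w-g)+\lambda(-\Delta)^kw=0\quad\text{in }\inn\Omega,\qquad
\cN(w;\Omega)\le\|g\|_{L^2(\rho_N)}^2.
\end{equation}

The analysis involves three lengths: the smoothing length $h=\lambda^{1/(2k)}$, the spacing $d_N=N^{-1/D}$ of the data, and the capture radius $r=(N\lambda)^{-1/(D-2k)}$.
They satisfy
\begin{equation}\label{eq:scales}
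(d_N/h)^D=1/n,\qquad (r/d_N)^D=n^{-2k/(D-2k)},
\end{equation}
so $r\ll d_N\ll h\ll1$.
The capture radius of $x_i$ is $r_i=(a_i/\lambda)^{1/(D-2k)}$, which is comparable to $r$.

Positive constants $c$ and $C$ may depend on $k$, $D$, $S$, $\pi$, $\bar a$ and on quantities that we explicitly fix, but not on $N$, $\lambda$ or $t$.
Estimates are asserted for all sufficiently late members of the sequence in (A3).
We write $o_P(1)$ for convergence to zero in probability and $O_P(1)$ for boundedness in probability.

\subsection{The Generated Law}\label{sec:law}

We call $w$ polyharmonic if $(-\Delta)^kw=0$.
The next lemma collects standard interior estimates, with the dependence on the potential that we need.

\begin{lemma}[Interior estimates]\label{lem:interior}
Let $O'\Subset O$ be bounded open sets, let $b\ge0$ and $g$ be bounded, and let $w\in H^k(O)$ solve $(-\Delta)^kw+bw=g$ in $O$.
With constants that depend only on $k$, $D$, $\operatorname{diam}(O)$ and $\operatorname{dist}(O',\partial O)$,
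\begin{enumerate}
\item[(a)] $\int_{O'}(|\nabla^kw|^2+b|w|^2)\le C\int_O(|w|^2+|g||w|)$;
\item[(b)] $\|w\|_{C^1(O')}\le C(1+\|b\|_{L^{2D}(O)})^{D+1}(\|w\|_{L^2(O)}+\|g\|_{L^{2D}(O)})$;
\item[(c)] $\|w\|_{C^j(O')}\le C(j)\|w\|_{L^1(O)}$ for every $j$ if $w$ is polyharmonic.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\chi\in C_c^\infty(O)$ be a cutoff that equals one on $O'$, and let $I_j=\int_O\chi^{2j}|\nabla^jw|^2$.
Testing with $\chi^{2k}w$ and using Young's inequality gives $I_k+\int\chi^{2k}b|w|^2\le C\sum_{j<k}I_j+C\int|g||w|$.
Integration by parts gives $I_j\le C(I_{j-1}I_{j+1})^{1/2}+CI_{j-1}$ for $0<j<k$.
Hence $I_j\le\theta I_k+C(\theta)I_0$ for every $\theta>0$, which proves (a).

For $1<\alpha<\infty$, interior elliptic regularity~\cite{adn} gives
\[
\|w\|_{W^{2k,\alpha}(O')}\le C(\alpha)\big(\|(-\Delta)^kw\|_{L^\alpha(O)}+\|w\|_{L^1(O)}\big).
\]
Applying this to $w$ and its derivatives proves (c).
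If $w\in L^\alpha$ with $\alpha\ge2$, then $bw\in L^{\alpha'}$ with $1/\alpha'=1/\alpha+1/(2D)$.
The estimate and the Sobolev embedding of $W^{2,\alpha'}$ lower $1/\alpha$ to $\max(0,1/\alpha-1/D)$ on a smaller set, at the cost of a factor $C(1+\|b\|_{L^{2D}})$.
After at most $D$ steps, $w$ is bounded, and one more step bounds it in $W^{2,2D}\subset C^1$.
\end{proof}

The functions $\rho_N$ and $\rho_Nv_N$ are continuous in $t\in[0,1)$ with values in $L^\alpha$ for every $\alpha<\infty$.
By coercivity and the Sobolev embedding, $t\mapsto v_t$ is continuous in $H^k(\Omega)^D$.
Lemma~\ref{lem:interior}(b), applied to $v_t$ and to $v_t-v_{t'}$, shows that it is also continuous in $C^1_{\rm loc}(\inn\Omega)$.
The equation
\[
\dot X(t)=v_t(X(t)),\qquad X(0)\sim K,
\]
therefore has a unique solution as long as $X$ stays in a compact subset of $\inn\Omega$.
The generated sample is $\lim_{t\to1}X(t)$.
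If the solution ceases to exist before $t=1$ or has no limit, we count the sample as an additional failure state, which has $\pi$-measure zero.
We denote by $p$ the law of the sample given the training set.
The trajectories that exist up to time $t<1$ have a density $p_t$, and Liouville's formula gives
\begin{equation}\label{eq:liouville}
p_t(X(t))=K(X(0))\exp\Big(-\int_0^t(\nabla\cdot v_{t'})(X(t'))\,dt'\Big).
\end{equation}

We compare this flow with the population flow on
\[
\mathcal U=\{(x,t):0<t\le1,\ \rho(x,t)>0\}\cup(\inn S\times\{0\}).
\]
For $t>0$, the formula $\rho(x,t)=t^{-D}\int K(z)\pi((x-\sigma z)/t)\,dz$ and its analogue for $\rho v_\pi$ show that both functions are $C^{2k}$ in $(x,t)$, up to $t=1$.
Near $\inn S\times\{0\}$, they are smooth and $\rho>0$, because the expectations of~\eqref{eq:empirical} evaluate $K$ only in $\inn S$.
Thus $\mathcal U$ is relatively open in $\inn\Omega\times[0,1]$, and $v_\pi\in C^{2k}(\mathcal U)$.
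We call $y$ \emph{regular} if the solution $Y_y$ of $\dot Y=v_\pi(Y,t)$ with $Y(1)=y$ stays in $\mathcal U$ for $0\le t\le1$.

Almost every population trajectory avoids the region where $\rho$ degenerates.

\begin{lemma}[Regular points]\label{lem:regular}
The regular points form an open set of full $\pi$-measure, and $Y_y(t)$ has the density $\rho(\cdot,t)$ for $y\sim\pi$.
\end{lemma}
\begin{proof}
The set is open by continuous dependence on $y$.
Since the speed is bounded, a backward trajectory can leave $\mathcal U$ at a positive time only if $\log\rho$ tends to $-\infty$ along it.
By the continuity equation $\partial_t\rho+\nabla\cdot(\rho v_\pi)=0$, the trajectories that have not left by time $t$ have a density of at most $\rho(\cdot,t)$.
The expected variation of $\log\rho$ along a trajectory over $[t_0,1]$ is thus at most $\int_{t_0}^1\int(|\partial_t\rho|+R_0|\nabla\rho|)\,dx\,dt$, which is finite for $t_0>0$.
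Hence almost every trajectory exists for all $t>0$ and has the density $\rho(\cdot,t)$.
Its limit at $t=0$ has the density $K$ and lies in $\inn S$ almost surely.
\end{proof}

\section{The Flow Near One Training Point}\label{sec:cell}

Near an isolated training point $x_i$, we substitute $x=tx_i+\sigma z$ and $v_t(x)=x_i+w(z)$.
Equation~\eqref{eq:EL} becomes
\begin{equation}\label{eq:cell}
K(w+z)+\epsilon(-\Delta)^kw=0,\qquad \epsilon=\lambda\sigma^{D-2k}/a_i=(\sigma/r_i)^{D-2k}.
\end{equation}
This is the scaling of~\cite[Lem.~3.4]{rt}.
We solve the equation in Section~\ref{sec:cellproblem} and follow its trajectories in Section~\ref{sec:volume}.

\subsection{The Cell Problem}\label{sec:cellproblem}

Let $2^*=2D/(D-2k)$ and $\cH=\{w\in L^{2^*}(\R^D):\nabla^kw\in L^2\}$.
This is the completion of $C_c^\infty(\R^D)$ in the norm $|\cdot|_{H^k}$, and $\|w\|_{L^{2^*}}\le C|w|_{H^k}$.
For $\phi\in C^k(\overline{B_{R_0}})$, with norm $\|\phi\|$, let $T_\epsilon\phi$ minimize $\int K|w-\phi|^2+\epsilon|w|_{H^k}^2$ over $\cH$.
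The operator $T_\epsilon$ is linear and acts componentwise, and $T_\epsilon\phi\in\cH$ depends continuously on $\epsilon>0$.
The \emph{cell field} $W_\epsilon=T_\epsilon(-z)$ solves~\eqref{eq:cell} and minimizes
\[
\mathcal E_\epsilon(w)=\int K|w+z|^2+\epsilon|w|_{H^k}^2.
\]

The solution is small for large $\epsilon$ and follows its target inside $S$ for small $\epsilon$.

\begin{lemma}[Cell estimates]\label{lem:cell}
The following hold.
\begin{enumerate}
\item[(a)] $|T_\epsilon\phi(z)|\le C\|\phi\|$ for $|z|\ge R_0$ and all $\epsilon>0$, and $T_\epsilon\phi$ and its gradient vanish at infinity.
\item[(b)] $\|T_\epsilon\phi\|_{C^1(\R^D)}\le C(\epsilon_0)\|\phi\|/\epsilon$ for $\epsilon\ge\epsilon_0>0$, and $T_\epsilon\phi\in C^1(\R^D)$ depends continuously on $\epsilon$.
\item[(c)] If $\phi$ is polyharmonic in $\inn S$ and $Z\subset\inn S$ is compact, then $\sup_Z|T_\epsilon\phi-\phi|\le C(Z)\,\epsilon\|\phi\|$ for $\epsilon\le1$.
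\end{enumerate}
\end{lemma}
\begin{proof}
Let $w=T_\epsilon\phi$.
Comparison with a cutoff of $\phi$ shows that the minimum is at most $C\epsilon\|\phi\|^2$.
Testing the Euler--Lagrange equation with $w$ gives $\epsilon|w|_{H^k}^2\le\int K\phi\cdot w\le C\|\phi\||w|_{H^k}$.
Hence $\|w\|_{L^{2^*}}\le C\min(1,1/\epsilon)\|\phi\|$.
Since $w$ is polyharmonic outside $S\subset\overline{B_{R_0/2}}$, Lemma~\ref{lem:interior}(c) on balls of radius $R_0/4$ gives (a).
Lemma~\ref{lem:interior}(b) on unit balls, with $b=K/\epsilon$ and $g=K\phi/\epsilon$, gives the bound in (b).
Applied to differences, it gives the continuity.

In (c), the difference $w-\phi$ solves the equation of Lemma~\ref{lem:interior} in $\inn S$ with $g=0$ and $b=K/\epsilon\ge c/\epsilon$.
Each application of Lemma~\ref{lem:interior}(a) gains a factor $C\epsilon^{1/2}$ in its $L^2$ norm on a smaller set.
We apply it $2D+4$ times and conclude with Lemma~\ref{lem:interior}(b), which loses a factor $C\epsilon^{-D-1}$.
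\end{proof}

The other training points enter a local solution of~\eqref{eq:cell} only through a slowly varying background field, with bounds that do not depend on $\epsilon$.

\begin{lemma}[Background field]\label{lem:background}
Let $R\ge4R_0$, and let $w\in H^k(B_R)^D$ solve~\eqref{eq:cell} in $B_R$.
Then there is a smooth field $u$, polyharmonic in $B_{R/2}$, with
\[
w=u+T_\epsilon(-z-u)\quad\text{in }B_{R/2},\qquad
\sup|\nabla^ju|\le CR^{-j}\fint_{B_R}|w|,\quad 0\le j\le k.
\]
\end{lemma}
\begin{proof}
Let $\chi$ be a cutoff at the scale $R$ that equals one on $B_{R/2}$ and is supported in $B_{3R/4}$.
The commutator $g=(-\Delta)^k(\chi w)-\chi(-\Delta)^kw$ is supported in $R/2\le|z|\le3R/4$.
Since $w$ is polyharmonic for $R/4<|z|<R$, Lemma~\ref{lem:interior}(c) and scaling give $|\nabla^jg|\le CR^{-2k-j}\fint_{B_R}|w|$.
Let $u\in\cH$ be the convolution of $g$ with the fundamental solution of $(-\Delta)^k$, which is a multiple of $|z|^{2k-D}$.
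The integral of this kernel over any ball of radius $R$ is at most $CR^{2k}$, which gives the bounds on $u$.
The field $w'=\chi w-u\in\cH$ satisfies $\epsilon(-\Delta)^kw'=-K(w+z)=-K(w'+u+z)$ in $\R^D$, so $w'=T_\epsilon(-z-u)$.
\end{proof}

\subsection{The Capture Volume}\label{sec:volume}

In the rescaled time $s=\sigma/r_i$, which decreases to zero during sampling, the flow of the cell field is
\begin{equation}\label{eq:cellflow}
s\,z'(s)=-z(s)-W_{\epsilon(s)}(z(s)),\qquad \epsilon(s)=s^{D-2k},\qquad 0<s<\infty.
\end{equation}
By Lemma~\ref{lem:cell}(b), its trajectories exist for all $s>0$, and the integral in
\begin{equation}\label{eq:q}
q_s(z(s))=s^D\exp\Big(-\int_s^\infty(\nabla\cdot W_{\epsilon(s')})(z(s'))\,\frac{ds'}{s'}\Big)
\end{equation}
converges uniformly over the trajectories.
This defines a positive, bounded and continuous density $q_s$ on $\R^D$ for each $s$.
It describes samples that have unit density in the variable $sz=(x-tx_i)/r_i$ as $s\to\infty$.
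By Liouville's formula, the flow transports these densities into one another, so they are the marginals of one measure $\Theta$ on the trajectories.
We define the \emph{capture volumes}
\begin{align*}
V_-&=\Theta\big(z(s)\text{ converges to a point of }\inn S\text{ as }s\to0\big),\\
V_+&=\Theta\big(z(s)\text{ stays bounded as }s\to0\big).
\end{align*}
They depend only on $k$, $D$ and $S$.

The captured volume is positive and finite, and the two definitions agree unless $k\ge2$ and $S$ is the box.

\begin{proposition}[Capture volume]\label{prop:volume}
We have $0<V_-\le V_+<\infty$, and
\begin{equation}\label{eq:volumes}
\sup_Z\,\liminf_{s\to0}\int_Zq_s\ge V_-,\qquad
\lim_{s\to0}\int_{B_A}q_s=V_+\quad\text{for all large }A,
\end{equation}
where $Z$ ranges over the compact subsets of $\inn S$.
If $k=1$ or $S$ is the ball, then $V_-=V_+$.
\end{proposition}
\begin{proof}
Since $D-2k\ge1$, Lemma~\ref{lem:cell}(c) gives $|z'(s)|\le C(Z)$ while $z(s)\in Z$ and $s\le1$.
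Hence a trajectory with an accumulation point in $\inn S$ converges to this point.
Also, all trajectories that lie in a fixed compact subset of $\inn S$ at a sufficiently small time converge in $\inn S$, so $V_->0$.
Fatou's lemma gives the first part of~\eqref{eq:volumes}.
For large $A$, Lemma~\ref{lem:cell}(a) gives $-s|z|'\ge1$ wherever $|z|\ge A$.
The sets of trajectories $\{z(s)\in B_A\}$ therefore decrease to the set of bounded trajectories as $s\to0$.
They have finite measure, which gives $V_+<\infty$ and the second part.

It remains to show, in the two cases, that the bounded trajectories without an accumulation point in $\inn S$ form a null set.
We call them marginal.

Let $k=1$.
Projecting the values of $W_\epsilon$ onto the convex set $S=-S$ increases neither term of $\mathcal E_\epsilon$, so $W_\epsilon$ takes values in $S$.
A bounded trajectory satisfies $z(s)=-s^{-1}\int_0^sW_{\epsilon(s')}(z(s'))\,ds'\in S$.
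Thus the marginal trajectories approach $\partial S$.

We show that the density cannot grow there.
The function $\psi=z_j+W_{\epsilon,j}$ is $C^1$ and odd in $z_j$, and it solves $\epsilon\Delta\psi=K\psi$.
For $\theta>0$, the open set $\{z_j>0,\ \psi<-\theta\}$ is bounded, and $\psi$ is superharmonic on it with boundary value $-\theta$.
By the minimum principle, the set is empty, so $z_j\psi\ge0$.
Since $K$ is nonincreasing in $|z_j|$, the measure $\psi\,\partial_jK$ is nonpositive, and
\[
\epsilon\Delta\partial_j\psi=K\partial_j\psi+\psi\,\partial_jK\le K\partial_j\psi.
\]
As $\partial_j\psi\to1$ at infinity, the minimum principle also gives $\partial_j\psi\ge0$.
Summing over $j$ gives $D+\nabla\cdot W_\epsilon\ge0$, so $q_s\le\sup q_1$ for $s\le1$ by~\eqref{eq:q}.
By Fatou's lemma, the measure of the marginal trajectories is at most $\sup q_1$ times the volume of any neighborhood of $\partial S$, and hence zero.

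Now let $S$ be the ball and $k\ge2$.
Define $W_0(z)=-g(|z|)z$, with $g=1$ on $[0,L]$ and
\[
g(\varrho)=c_g\int_\varrho^\infty(\tau^2-L^2)^{k-1}\tau^{-D-1}\,d\tau,\qquad \varrho\ge L,
\]
where $c_g$ makes $g$ continuous.
Then $g^{(k-1)}$ is Lipschitz and $W_0\in\cH$.
Outside $S$, $W_0$ is a linear combination of the fields $|z|^{2j}\,z|z|^{-D}$ with $0\le j<k$, which are polyharmonic because $z|z|^{-D}$ is harmonic.
Integration by parts on both sides of $\partial S$ therefore writes $\int\nabla^kW_0:\nabla^kw$ as an integral over $\partial S$ of derivatives of $w$ of order less than $k$.
The trace theorem and interpolation~\cite{adams} bound it by
\[
C\|w\|_{H^{k-1/4}(S)}\le C\|w\|_{L^2(S)}^{1/(4k)}\,|w|_{H^k}^{1-1/(4k)},\qquad w\in\cH.
\]
For $w=W_\epsilon-W_0$, the Euler--Lagrange equation gives $\int K|w|^2+\epsilon|w|_{H^k}^2=-\epsilon\int\nabla^kW_0:\nabla^kw$.
The Cauchy--Schwarz inequality yields $|w|_{H^k}\le C$ and $\|w\|_{L^2(S)}\le C\epsilon^{1/2}$, and the trace bound then yields $|w|_{H^k}\le C\epsilon^{1/(16k)}$.
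By symmetry, $w=\omega_\epsilon(|z|)z/|z|$.
Since $k\ge2$, the Sobolev embedding in one dimension gives $\|\omega_\epsilon\|_{C^1([L/2,A])}\le C(A)\epsilon^{1/(16k)}$.

The radius $\varrho=|z|$ solves
\[
-s\varrho'=\varrho(1-g(\varrho))+\omega_{\epsilon(s)}(\varrho),
\]
and $\varrho(1-g(\varrho))$ is nondecreasing and positive for $\varrho>L$.
A bounded trajectory thus has $\limsup_{s\to0}\varrho\le L$, and a marginal one has $\varrho\to L$.
If two solutions $\varrho_1<\varrho_2$ both tended to $L$, then $s\frac{d}{ds}\log(\varrho_2-\varrho_1)\le C\epsilon(s)^{1/(16k)}$ for small $s$.
Integration would bound $\varrho_2-\varrho_1$ away from zero as $s\to0$, which is a contradiction.
At each time, the marginal trajectories therefore lie on one sphere, which is a null set.
\end{proof}

\section{The Field for Random Training Data}\label{sec:random}

We estimate $v_t$ along the population trajectory $Y=Y_y$ that ends at a random \emph{test point} $y$.
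The test point is either a new sample $x_0\sim\pi$ or the training point $x_I$, where $\PP(I=i)=a_i$, and $x_0$ and $I$ are independent of the training set.
In both cases $y\sim\pi$.
Conditioning on $y$ includes conditioning on $I$, and it leaves the other training points independent with density $\pi$.

\subsection{Local Coercivity}

Fix a compact set $\mathcal Y$ of regular points.
By Lemma~\ref{lem:regular}, $\pi(\mathcal Y)$ can be arbitrarily close to one.
Let $O_j(t)$ be the open $j\varrho_*$-neighborhood of $\{Y_{y'}(t):y'\in\mathcal Y\}$.
We fix $\varrho_*>0$ so small that $\{(x,t):x\in O_6(t)\}$ has compact closure in $\mathcal U$.

We call $x$ \emph{$\ell$-coercive} at time $t$ if
\begin{equation}\label{eq:coercive}
\int_{B(x,3\ell)}|w|^2\le C_0\int_{B(x,C_0\ell)}\Big(\rho_N|w|^2+\Big(\ell^{2k}+\frac{\sigma^{2k-D}}{N}\Big)|\nabla^kw|^2\Big),\qquad w\in H^k(\Omega).
\end{equation}
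If all points of a set $\mathcal A$ are $\ell$-coercive, summation over a maximal $\ell$-separated subset gives
\begin{equation}\label{eq:cover}
\int_{\mathcal A+B_{2\ell}}|w|^2\le C\int_{\mathcal A+B_{C_0\ell}}\Big(\rho_N|w|^2+\Big(\ell^{2k}+\frac{\sigma^{2k-D}}{N}\Big)|\nabla^kw|^2\Big).
\end{equation}
Note that $\sigma^{2k-D}/N\le\lambda$ for $\sigma\ge r$.

Since $n$ may grow slowly, some balls of radius $h$ may contain no data.
We therefore prove coercivity everywhere at a larger scale, and at the scale $h$ only along $Y$.

\begin{lemma}[Local coercivity]\label{lem:coercive}
There is a constant $C_0$ with the following properties.
The event $G_0$ that every $x\in O_5(t)$ is $h^{2/3}$-coercive at every $t<1$ satisfies $\PP(G_0)\to1$.
The event $G$ that $G_0$ holds, $y\in\mathcal Y$, and $Y(t)$ is $h$-coercive at every $t<1$ satisfies $\PP(G)\to\pi(\mathcal Y)$.
\end{lemma}
\begin{proof}
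Inequality~\eqref{eq:coercive} holds if $\rho_N\ge c$ on $B(x,3\ell)$.
Fix a small $\sigma_*>0$, and first let $\sigma\ge\sigma_*$.
For each point of $\mathcal U$ with $t<1$, there is a ball $B$ with $\pi(B)>0$ such that $(x-ty')/\sigma\in S$ for all $y'\in B$ and all $(x,t)$ near this point.
There, $\rho_N\ge c\sum_{x_i\in B}a_i$.
A finite cover and the law of large numbers show that, with probability tending to one, $\rho_N\ge c$ on $O_6(t)$ for all $\sigma\ge\sigma_*$.

Now let $\sigma<\sigma_*$.
For small $\sigma_*$, all sets below lie in $O_6(1)$, where $\pi\ge c_\pi>0$.
We call the dyadic cubes of the volume $\omega$ with $2\le(N-1)c_\pi\omega<2^{D+1}$ \emph{sites}; their side length is comparable to $d_N$.
A larger dyadic cube is \emph{good} if at least half of its sites contain a training point.
Consider a cube with $M$ sites.
A given set of at least $M/2$ of them misses $N-1$ independent points with probability at most $e^{-M}$, and there are at most $2^M$ such sets.
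The cube thus fails to be good with probability at most $(2/e)^M$, also conditionally on $y$.

Let $\ell\in\{h,h^{2/3}\}$ and $\ell'=\max(\ell,\sigma)$.
We claim that $x\in O_5(t)$ is $\ell$-coercive if all dyadic cubes in $B(x,C\ell')$ with side length in $[c\ell',\ell']$ are good.
The claim implies the lemma by a union bound.
For $G_0$, there are at most $CN$ cubes to consider, and each has at least $cNh^{2D/3}\ge cN^{1/3}$ sites.
For $G$, we have $|Y(t)-y|\le R_0\sigma$, so only a bounded number of cubes of each side length above $ch$ occur.
Their failure probabilities sum to at most $C\sum_{j\ge0}\exp(-cn2^{jD})\to0$.

If $\sigma\ge\ell$ and $x'\in B(x,3\ell)$, then $B(x'/t,L\sigma)$ contains one of the good cubes and hence at least $cN\sigma^D$ training points.
Each contributes at least $c/(N\sigma^D)$ to $\rho_N(x',t)$, which proves the claim in this case.

If $\sigma<\ell$, take a good cube that contains $x$, choose one training point in each occupied site, and let $\nu\le\rho_N$ be the sum of their terms in~\eqref{eq:empirical}.
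Let $Q$ be a cube of side length at most $C\ell$ that is a union of sites and contains $B(x,3\ell)$ and the support of $\nu$.
For every site $Q'$,
\[
\int_Q\nu\ge c\ell^D,\qquad \int_{Q'}\nu\le\frac CN,\qquad \|\nu\|_\infty\le C\Big(1+\frac1{N\sigma^D}\Big).
\]
The last two bounds give $\|\nu\|_{L^{D/(2k)}(Q')}\le C(d_N^{2k}+\sigma^{2k-D}/N)$.
On each site, split $g\in H^k(Q)$ into its $L^2$ projection $P'$ onto the polynomials of degree less than $k$ and a remainder.
The equivalence of norms on polynomials gives $\int_{Q'}|P'|^2\nu\le C\int_{Q'}|g|^2$, and the Sobolev--Poincar\'e inequality gives $\|g-P'\|_{L^{2^*}(Q')}\le C|g|_{H^k(Q')}$.
H\"older's inequality and summation over the sites yield
\begin{equation}\label{eq:trace}
\int_Q|g|^2\nu\le C\|g\|_{L^2(Q)}^2+C\Big(d_N^{2k}+\frac{\sigma^{2k-D}}N\Big)|g|_{H^k(Q)}^2.
\end{equation}

Next, let $P$ be a polynomial of degree less than $k$ with $\sup_Q|P|=1$.
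By compactness of the set of these polynomials on a reference cube, the volume fraction of $\{|P|\le2\theta\}$ in $Q$ tends to zero as $\theta\to0$, uniformly in $P$.
Since $|\nabla P|\le C/\ell$ and $d_N\ll\ell$, every site in $Q$ that meets $\{|P|\le\theta\}$ lies in $\{|P|\le2\theta\}$.
For a small fixed $\theta$, these sites carry at most half of the mass of $\nu$.
Hence $\|P\|_{L^2(Q)}^2\le C\int_Q|P|^2\nu$ for all polynomials of degree less than $k$.
Finally, write $w=P+g$ with $\|g\|_{L^2(Q)}\le C\ell^k|w|_{H^k(Q)}$.
Then $\|P\|_{L^2(Q)}^2\le C\int_Q(|w|^2+|g|^2)\nu$, and~\eqref{eq:trace} gives~\eqref{eq:coercive}.
\end{proof}

The field depends on $x_I$, so we cannot average over the test point by independence.
The next lemma replaces independence by counting.

\begin{lemma}[Averaging over the test point]\label{lem:sampling}
Let $\Psi$ be a deterministic map such that $\Psi(y)$ has a density bounded by a constant, let $\ell\ge d_N$, and let $F$ be a function on $\R^D$ that depends only on the training set. Then
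\[
\E\Big[\Big(\fint_{B(\Psi(y),\ell)}F^2\Big)^{3/4}\Big]\le C\Big(\E\int F^2\Big)^{3/4}.
\]
\end{lemma}
\begin{proof}
For $y=x_0$, this follows from independence and Jensen's inequality.
For $y=x_I$, let $B^i=B(\Psi(x_i),\ell)$, and let $M_i$ be the number of indices $j$ for which $B^j$ meets $B^i$.
Then $\sum_iM_i^{-1}\one_{B^i}\le1$, so
\[
\E\Big[\frac{N\ell^D}{M_I}\fint_{B^I}F^2\Big]\le C\,\E\int F^2.
\]
Given $y$, the count $M_I-1$ is binomial with mean at most $CN\ell^D$.
Since $N\ell^D\ge1$, we have $\E[(M_I/(N\ell^D))^3]\le C$.
H\"older's inequality with the exponents $4/3$ and $4$ gives the claim.
\end{proof}

Below, $\mathcal A_t$ denotes the set of points of $O_1(t)$ that are $h$-coercive at time $t$.
It depends only on the training set, and $B(Y(t),2h)\subset\mathcal A_t+B_{2h}$ on $G$.

\subsection{Early Times}

The flow builds up the correct density near the test point before any training point can trap it.

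\begin{proposition}[Density before capture]\label{prop:early}
There are deterministic times $t_1=1-\sigma_1$ with $r\ll\sigma_1\ll d_N$ such that
\[
\sup_{x\in B(t_1y,d_N)}\Big|\frac{p_{t_1}(x)}{\pi(y)}-1\Big|=o_P(1).
\]
\end{proposition}
\begin{proof}
It suffices to prove the convergence on $G$, for each $\mathcal Y$ and for $\sigma_1=\beta d_N$ with each fixed $\beta\in(0,1]$.
A diagonal argument then lets $\beta$ tend to zero so slowly that $\sigma_1\gg r$.
Let $\sigma\ge\beta d_N$, and set
\[
e=v_t-v_\pi,\qquad f=\rho_N(v_N-v_\pi),\qquad \eta=(N\sigma^D)^{-1/2}+h^{7/6}.
\]
We split $e$ into the noise $\mathcal R_t(v_N-v_\pi)$ and the bias $e_0=\mathcal R_tv_\pi-v_\pi$.

We first bound the noise.
At each $x$, $f$ is a sum of independent centered terms, and the $i$th is bounded by $Ca_iK_\sigma(x-tx_i)$.
Hence $\E|f|^2+\operatorname{Var}\rho_N\le C\rho/(N\sigma^D)$.
Where $\rho=0$, $\rho_N$ vanishes almost surely.
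Elsewhere, $\rho_N|v_N-v_\pi|^2$ is at most $2|f|^2/\rho$ if $\rho_N\ge\rho/2$ and at most $C\rho$ otherwise.
By Chebyshev's inequality, the second case has probability at most $C/(N\sigma^D\rho)$.
With~\eqref{eq:EL}, we obtain
\begin{equation}\label{eq:noise}
\E\,\cN(\mathcal R_t(v_N-v_\pi);\Omega)\le\E\int_\Omega\rho_N|v_N-v_\pi|^2\le\frac C{N\sigma^D}.
\end{equation}

The bias solves $(-\Delta)^ke_0+\lambda^{-1}\rho_Ne_0=-(-\Delta)^kv_\pi$ in $O_6=O_6(t)$, with a bounded right-hand side.
On $G_0$, \eqref{eq:cover} with $\ell=h^{2/3}$ and Lemma~\ref{lem:interior}(a) give, for $j\le5$,
\begin{align*}
\|e_0\|_{L^2(O_j)}^2&\le Ch^{-2k/3}\,\cN(e_0;O_{j+1}),\\
\cN(e_0;O_j)&\le Ch^{2k}\big(\|e_0\|_{L^2(O_{j+1})}^2+\|e_0\|_{L^2(O_{j+1})}\big).
\end{align*}
By~\eqref{eq:EL}, $\cN(e_0;O_6)\le C$.
Alternating the two inequalities gives $\|e_0\|_{L^2(O_5)}^2\le Ch^{-2k/3}$, then $\cN(e_0;O_4)\le Ch^{4k/3}$, then $\|e_0\|_{L^2(O_3)}^2\le Ch^{2k/3}$, and finally $\cN(e_0;O_2)\le Ch^{7k/3}$.
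Together with~\eqref{eq:noise}, this shows $\E[\one_{G_0}\cN(e;O_2)]\le C\eta^2$.

We turn this into a pointwise bound along $Y$.
Write $[g]_\alpha=(\fint_{B(Y(t),2h)}|g|^\alpha)^{1/\alpha}$.
By~\eqref{eq:cover} with $\ell=h$, the function $F=\one_{G_0}\one_{\mathcal A_t+B_{2h}}|e|$ satisfies $\E\int F^2\le C\eta^2$.
Lemmas~\ref{lem:regular} and~\ref{lem:sampling}, with $\Psi(y)=Y_y(t)$, give $\E[\one_G[e]_2^{3/2}]\le C\eta^{3/2}$.
Since $\rho_Ne+h^{2k}(-\Delta)^ke=f-\lambda(-\Delta)^kv_\pi$, Lemma~\ref{lem:interior}(b), rescaled by $h$, gives on $G$
\begin{equation}\label{eq:sup}
\sup_{B(Y(t),h)}(|e|+h|\nabla e|)\le C(1+[\rho_N]_{2D})^{D+1}\big([e]_2+[f]_{2D}+\lambda\big).
\end{equation}
For independent centered $\xi_i$ and $\alpha\ge2$, Rosenthal's inequality~\cite{rosenthal} bounds $\E|\sum\xi_i|^\alpha$ by a constant times $(\sum\E|\xi_i|^2)^{\alpha/2}+\sum\E|\xi_i|^\alpha$.
We apply it at each point, conditionally on $y$, and bound the term of $x_I$ separately by $C/(N\sigma^D)$.
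Since $N\sigma^D\ge\beta^D$, this gives $\E[\rho_N]_{2D}^\alpha\le C(\alpha)$ and $\E[f]_{2D}^\alpha\le C(\alpha)\eta^\alpha$ for all $\alpha\ge2D$.
By H\"older's inequality, the left-hand side of~\eqref{eq:sup} has expectation at most $C\eta$ on $G$.
As $D\ge3$, the integral
\[
\Xi=\int_0^{t_1}\sup_{B(Y(t),h)}\big(|e|/h+|\nabla e|\big)\,dt
\]
satisfies
\[
\E[\one_G\Xi]\le\frac Ch\int_{\beta d_N}^1\eta\,d\sigma\le C\Big(\frac{d_N}h+h^{1/6}\Big)\to0.
\]

Finally, follow the trajectory $X$ of $v_t$ backward from $X(t_1)=x\in B(t_1y,d_N)$.
On $G$, Gr\"onwall's inequality gives $|X-Y|\le C(d_N+h\Xi)$ as long as $|X-Y|<h$.
If $\Xi$ is small, all these trajectories therefore stay within $h$ of $Y$ down to $t=0$.
Comparing~\eqref{eq:liouville} with the same formula for $\rho$ along $Y$ gives $|\log p_{t_1}(x)-\log\rho(Y(t_1),t_1)|\le C(h+\Xi)$.
The claim follows because $\rho(Y(t_1),t_1)/\pi(y)\to1$ uniformly on $\mathcal Y$.
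\end{proof}

\subsection{Late Times}

Let $4d$ be the minimum of $d_N$, the distance from $y$ to $\partial\Omega$, and the distance from $y$ to the nearest training point other than $y$.
Another training point lies within $\beta d_N$ of $y$ with probability at most $C\beta^D$, so $d_N/d=O_P(1)$ and $\sigma_1/d=o_P(1)$.
We measure the size of the field near the test point by
\[
m(\sigma)=1+\fint_{B(ty,d)}|v_t-y|.
\]

This average stays bounded up to the end of the flow.

\begin{lemma}[Late-time bound]\label{lem:late}
For every $\theta>0$, there are a constant $C$ and events $G'$ with $\liminf\PP(G')\ge1-\theta$ such that $\E[\one_{G'}m(\sigma)^{3/2}]\le C$ for all $\sigma\in(0,d_N]$.
\end{lemma}
\begin{proof}
Call $i$ \emph{$A$-separated} if $|tx_i-tx_j|>2A\sigma$ for all $j\ne i$.
This fails with probability at most $CA^DN\sigma^D$.
Let $z_i=(x-tx_i)/\sigma$, and let $\chi\in C_c^\infty(B_{R_0})$ equal one on $S$.
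As in~\cite[Prop.~3.5]{rt}, we compare $v_t$ with the sum of the fields $\chi(z_i)(x_i-z_i)$, here over the $R_0$-separated indices.
The data term vanishes for these indices and is at most $Ca_i$ for the others.
Since $\sigma\le h$,
\[
\E J_t(v_t)\le CN\sigma^D+CN\lambda\sigma^{D-2k}\le CN\lambda\sigma^{D-2k}.
\]
Hence $(\sigma^{2k-D}/N)\,\E|v_t|_{H^k}^2\le C$.
Moreover, $\cN(v_t;\Omega)\le R_0^2$ by~\eqref{eq:EL}.
By~\eqref{eq:cover}, the function $F=\one_{\mathcal A_t+B_{2h}}|v_t|$ satisfies $\E\int F^2\le C$.
On $G$, we have $B(ty,d_N)\subset\mathcal A_t+B_{2h}$.
Lemma~\ref{lem:sampling} with $\Psi(y)=ty$ and $\ell=d_N$ now gives the bound on $G'=G\cap\{d\ge\beta d_N\}$.
This event has the required probability if $\pi(\mathcal Y)$ is close to one and $\beta$ is small.
\end{proof}

By Markov's inequality, the lemma gives
\begin{equation}\label{eq:drift}
\frac1d\int_0^{\sigma_1}m(\sigma)\,d\sigma=o_P(1).
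\end{equation}
From now on, we work on the event $4R_0\sigma_1\le d$, whose probability tends to one.
On it, the kernels of the training points other than $y$ vanish on $B(ty,d)$ for all $\sigma\le\sigma_1$.
For $y=x_I$, the field $\tilde v_\sigma(z)=v_t(ty+\sigma z)-y$ then solves~\eqref{eq:cell} in $B_{d/\sigma}$ with $\epsilon=(\sigma/r_I)^{D-2k}$.
Lemma~\ref{lem:background} gives
\begin{equation}\label{eq:local}
\tilde v_\sigma=u_\sigma+T_\epsilon(-z-u_\sigma)\quad\text{in }B_{d/(2\sigma)},\qquad
|\nabla^ju_\sigma|\le Cm(\sigma)(\sigma/d)^j,\quad 0\le j\le k.
\end{equation}

The background field is thus nearly constant.
We show that the constant vanishes in the limit during the capture, because it would raise the energy above that of a comparison field.

\begin{lemma}[Convergence to the cell field]\label{lem:converge}
Let $y=x_I$. For fixed $0<s_0<s_1<\infty$ and $A\ge R_0$,
\[
\int_{s_0}^{s_1}\|\tilde v_{sr_I}-W_{\epsilon(s)}\|_{C^1(B_A)}\,ds=o_P(1).
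\]
\end{lemma}
\begin{proof}
We first fix the ratio $\sigma/r$ and show that $\zeta=u_\sigma(0)$ is $o_P(1)$; we set $\zeta=0$ where $u_\sigma$ is not defined.
The numbers $\epsilon_i=(\sigma/r_i)^{D-2k}$ lie in a fixed compact subinterval of $(0,\infty)$.
Write $E(\epsilon)=\mathcal E_\epsilon(W_\epsilon)\le\mathcal E_\epsilon(0)\le C$.

Let $\theta>0$.
By density and compactness, there are $A'\ge R_0$ and a fixed finite set of fields in $C_c^\infty(B_{A'})$ that contains, for each $i$, a field $w_i$ with $\mathcal E_{\epsilon_i}(w_i)\le E(\epsilon_i)+\theta$.
We compare $v_t$ with $x+\sum_iw_i(z_i)$, where the sum runs over the $A'$-separated indices.
On the support of the $i$th kernel, $|x-x_i|\le R_0\sigma$.
The field $x$ has $\lambda|x|_{H^k}^2\to0$, and the indices that are not separated have an expected total weight of at most $C(A')Nr^D\to0$.
Since $\lambda\sigma^{D-2k}=a_i\epsilon_i$ and $\theta$ is arbitrary,
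\[
\E J_t(v_t)\le\E\,E(\epsilon_I)+o(1).
\]
The balls $B(ty,d)$ for the $N$ choices of $y=x_i$ are disjoint and lie in $\Omega$.
The local energy
\[
\mathcal L=\int K|\tilde v_\sigma+z|^2+\epsilon_I\int_{B_{d/\sigma}}|\nabla^k\tilde v_\sigma|^2
\]
therefore satisfies
\begin{equation}\label{eq:upper}
\E\mathcal L\le\E J_t(v_t)\le\E\,E(\epsilon_I)+o(1).
\end{equation}

For the lower bound, let $\epsilon=\epsilon_I$ and $\psi_\epsilon=1-T_\epsilon1$.
By~\eqref{eq:local} and Lemma~\ref{lem:late}, $\zeta=O_P(1)$.
On each fixed ball, $\tilde v_\sigma-W_\epsilon-\zeta\psi_\epsilon=(u_\sigma-\zeta)-T_\epsilon(u_\sigma-\zeta)$ has an $H^k$ norm of at most $Cm(\sigma)\sigma/d=o_P(1)$.
The fields $W_\epsilon$ and $T_\epsilon1$ range over compact subsets of $\cH$, so their seminorms outside large balls are uniformly small.
Hence
\[
\mathcal L\ge\mathcal E_\epsilon(W_\epsilon+\zeta\psi_\epsilon)-o_P(1)
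=E(\epsilon)+|\zeta|^2\Big(\int K\psi_\epsilon^2+\epsilon|\psi_\epsilon|_{H^k}^2\Big)-o_P(1).
\]
The cross terms vanish because $W_\epsilon$ and $z$ are odd, while $K$ and $\psi_\epsilon$ are even.
The bracket is positive and continuous in $\epsilon$, so it is at least some $c_0>0$.
The variable $\mathcal L-E(\epsilon_I)-c_0\min(1,|\zeta|^2)$ is bounded below by a constant, and its negative part is $o_P(1)$.
Its expectation is thus at least $-o(1)$, and~\eqref{eq:upper} gives $\zeta=o_P(1)$.

By~\eqref{eq:local} and Lemma~\ref{lem:cell}(b), $\|\tilde v_\sigma-W_\epsilon\|_{C^1(B_A)}\le C(|\zeta|+m(\sigma)\sigma/d)=o_P(1)$.
This norm is also at most $Cm(\sigma)$, uniformly for $\sigma/r$ in compact subsets of $(0,\infty)$.
By Lemma~\ref{lem:late} and uniform integrability, its expectation on $G'$ is bounded and tends to zero.
Dominated convergence in $\sigma/r$ proves the claim, since $r_I$ is comparable to $r$.
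\end{proof}

\section{Generalization and Copying}\label{sec:main}

We now follow the flow from $t_1$ to the end, first near a new sample and then near a training point.

Near a new sample, the remaining part of the flow is close to the identity.

\begin{theorem}[Generalization]\label{thm:tv}
Let (A1)--(A3) hold. Then $\E\,\TV(p,\pi)\to0$.
\end{theorem}
\begin{proof}
Let $y=x_0$.
For $\sigma\le\sigma_1$, $v_t$ is polyharmonic in $B(ty,d)$, so Lemma~\ref{lem:interior}(c) gives
\[
|v_t-y|+d|\nabla v_t|\le Cm(\sigma)\quad\text{on }B(ty,d/2).
\]
The variable $X(t)-ty$ moves with the velocity $v_t-y$.
By~\eqref{eq:drift} and Gr\"onwall's inequality, with probability tending to one, the backward flow from $t=1$ to $t_1$ is defined on $B(y,d/4)$, maps this ball into $B(t_1y,d/2)$, and is bi-Lipschitz with a constant $1+o_P(1)$.
With Proposition~\ref{prop:early}, this gives
\[
\underline p(y):=\liminf_{\varrho\to0}\frac{p(B(y,\varrho))}{|B_\varrho|}\ge(1-o_P(1))\,\pi(y).
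\]
By Lebesgue's differentiation theorem, $\underline p$ is the density of the absolutely continuous part of $p$.
Since $x_0$ is independent of $p$,
\[
\E\,\TV(p,\pi)=\E\int(\pi-\underline p)_+\,dx=\E\Big[\Big(1-\frac{\underline p(x_0)}{\pi(x_0)}\Big)_+\Big]\to0.\qedhere
\]
\end{proof}

In particular, the probability of the failure state and the total probability of a copy both tend to zero.

Near a training point, the flow captures the volume that the cell problem predicts.

\begin{theorem}[Copy probability]\label{thm:copy}
Let (A1)--(A3) hold, and let $V_\pm$ be the capture volumes of Proposition~\ref{prop:volume}.
For every $\theta>0$, the fraction of the indices $i$ that violate
\begin{equation}\label{eq:copy}
V_--\theta\le\frac{p(\{x_i\})}{\pi(x_i)\,(a_i/\lambda)^{D/(D-2k)}}\le V_++\theta
\end{equation}
tends to zero in probability.
If $k=1$ or $S$ is the ball, then $V_-=V_+$.
\end{theorem}
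\begin{proof}
The last statement is part of Proposition~\ref{prop:volume}.
Since $a_i\ge1/(\bar aN)$, it suffices to show that~\eqref{eq:copy} holds for $i=I$ with probability tending to one.
Let $y=x_I$, $s=\sigma/r_I$, $m_s=m(\sigma)$ and $z=(X-ty)/\sigma$.
The sampling equation becomes
\begin{equation}\label{eq:trueflow}
sz'(s)=-z-\tilde v_\sigma(z),\qquad\text{or equivalently}\qquad (sz)'=-\tilde v_\sigma(z).
\end{equation}
Let $\tilde q_s(z)=s^Dp_t(ty+\sigma z)/\pi(y)$.
The trajectories with $z(s)$ in a set $Z$ then have the mass $\pi(y)r_I^D\int_Z\tilde q_s$.

We first show that, for fixed $s_0\in(0,1)$ and $A$,
\begin{equation}\label{eq:density}
\sup_{B_A}|\log\tilde q_{s_0}-\log q_{s_0}|=o_P(1).
\end{equation}
Start~\eqref{eq:trueflow} and~\eqref{eq:cellflow} at the same point of $B_A$ at $s_0$, and let $s$ increase.
All estimates below are uniform in this point.
Fix $s_1>1$.
On $[s_0,s_1]$, Lemma~\ref{lem:converge} on a larger ball and Gr\"onwall's inequality show that the two trajectories differ by $o_P(1)$.
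Since $\nabla W_\epsilon(z)$ is continuous in $(\epsilon,z)$, the integrals of the two divergences along them also differ by $o_P(1)$.

For $s_1\le s\le\sigma_1/r_I$, \eqref{eq:local} and Lemma~\ref{lem:cell}(b) give
\[
|\tilde v_\sigma|\le Cm_s,\qquad |\nabla\tilde v_\sigma|\le Cm_s\big(\sigma/d+s^{2k-D}\big)\qquad\text{on }B_{d/(2\sigma)}.
\]
By the first bound and~\eqref{eq:drift}, $|X-ty|=o_P(d)$ on this interval.
The trajectory therefore stays where the bounds hold, and $X(t_1)\in B(t_1y,d_N)$.
By the second bound,
\[
\int_{s_1}^{\sigma_1/r_I}|\nabla\cdot\tilde v_\sigma|\,\frac{ds}s
\le\frac Cd\int_0^{\sigma_1}m(\sigma)\,d\sigma+C\int_{s_1}^{\sigma_1/r_I}m_s\,s^{2k-D-1}\,ds.
\]
The first term is $o_P(1)$.
Since $r_I$ is comparable to $r$, the second has expectation at most $Cs_1^{2k-D}$ on the event $G'$ of Lemma~\ref{lem:late}, with $C$ independent of $s_1$.
The part of the integral in~\eqref{eq:q} beyond $s_1$ is also at most $Cs_1^{2k-D}$.
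By~\eqref{eq:liouville},
\[
\log\tilde q_{s_0}(z(s_0))=D\log s_0+\log\frac{p_{t_1}(X(t_1))}{\pi(y)}-\int_{s_0}^{\sigma_1/r_I}(\nabla\cdot\tilde v_\sigma)(z(s))\,\frac{ds}s.
\]
The middle term is $o_P(1)$ by Proposition~\ref{prop:early}.
Comparing with~\eqref{eq:q} and letting $s_1\to\infty$ proves~\eqref{eq:density}.

It remains to treat $s<s_0$.
Let $\theta'>0$.
By Lemma~\ref{lem:late}, there is a constant $M$, independent of $s_0$, such that the event
\begin{equation}\label{eq:event}
\int_0^{s_0}m_s\,ds\le Ms_0
\end{equation}
eventually has probability at least $1-\theta'$.
We work on this event.

For the lower bound, let $Z\subset\inn S$ be compact, and let $Z'\subset\inn S$ be a compact neighborhood of $Z$.
By~\eqref{eq:local}, $z+\tilde v_\sigma=T_\epsilon\phi-\phi$ with the polyharmonic field $\phi=-z-u_\sigma$.
Lemma~\ref{lem:cell}(c) gives $|z'(s)|\le C(Z')m_s$ while $z(s)\in Z'$.
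If $s_0$ is small, depending only on $Z$, $Z'$ and $M$, then by~\eqref{eq:event} every trajectory with $z(s_0)\in Z$ stays in $Z'$ for all $s<s_0$.
Such a trajectory ends at $y$.

For the upper bound, consider a trajectory that ends at $y$, so that $\xi(s)=sz(s)\to0$.
By~\eqref{eq:local} and Lemma~\ref{lem:cell}(a), $|\xi'|\le Cm_s$ whenever $R_0s\le|\xi|<d/(2r_I)$.
We integrate from the last time before $s$ at which $|\xi(s')|\le R_0s'$, or from zero if there is none.
This gives $|\xi(s)|\le R_0s+C\int_0^sm_{s'}\,ds'$ until $|\xi|$ first reaches $d/(2r_I)$.
Since $d/r_I\to\infty$ in probability, with probability tending to one this level is not reached for $s\le s_0$.
Hence $z(s_0)\in B_A$ for every $A>R_0+CM$.

We have shown that
\[
\int_Z\tilde q_{s_0}\le\frac{p(\{y\})}{\pi(y)r_I^D}\le\int_{B_A}\tilde q_{s_0}
\]
with probability at least $1-\theta'-o(1)$.
By~\eqref{eq:volumes}, we can choose $Z$ and $A$, and then $s_0$, such that $\int_Zq_{s_0}\ge V_--\theta/2$ and $\int_{B_A}q_{s_0}\le V_++\theta/2$.
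The claim follows from~\eqref{eq:density}, since $\theta'$ is arbitrary and $r_I^D=(a_I/\lambda)^{D/(D-2k)}$.
\end{proof}

Summing the atoms gives a lower bound on the error of the generated law.

\begin{corollary}[Total copy probability]\label{cor:total}
Let (A1) and (A2) hold with $a_i=1/N$, and let $\Lambda(n)=n^{-2k/(D-2k)}\int\pi^2$.
\begin{enumerate}
\item[(a)] Under (A3), there is a random set $\mathcal J$ of $(1-o_P(1))N$ indices with
\[
(V_--o_P(1))\,\Lambda(n)\le\sum_{i\in\mathcal J}p(\{x_i\})\le(V_++o_P(1))\,\Lambda(n).
\]
In particular, $\TV(p,\pi)\ge(V_--o_P(1))\,\Lambda(n)$.
\item[(b)] For every sufficiently large constant $n_0$, the choice $\lambda=(n_0/N)^{2k/D}$ gives
\[
\liminf_{N\to\infty}\E\,\TV(p,\pi)\ge\tfrac12V_-\Lambda(n_0)>0.
\]
\end{enumerate}
\end{corollary}
\begin{proof}
Theorem~\ref{thm:copy} remains true if $\theta$ tends to zero slowly enough.
Let $\mathcal J$ be the set of indices that then satisfy~\eqref{eq:copy}.
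Since $\pi$ is bounded, $N^{-1}\sum_{i\in\mathcal J}\pi(x_i)\to\int\pi^2$ in probability, and $Nr^D=n^{-2k/(D-2k)}$ by~\eqref{eq:scales}.
This proves (a), because the training set has $\pi$-measure zero.
If (b) failed for constants $n_j\to\infty$, we could choose $N_j\ge jn_j$ with $\E\,\TV(p,\pi)<\frac12V_-\Lambda(n_j)$.
This sequence satisfies (A3) and contradicts (a).
\end{proof}

\begin{example}[Gradient and Hessian regularizers]
For the gradient regularizer in three dimensions, the flow generalizes if $N^{-2/3}\ll\lambda\ll1$.
A typical training point is then copied with probability $(V+o(1))\,\pi(x_i)(N\lambda)^{-3}$, where $V=V_-=V_+$.
Suppose instead that half of the distinct points appear twice and the others once.
Theorem~\ref{thm:copy} applies to both groups, and at equal density a duplicated point is asymptotically copied $2^3=8$ times as often.
For the Hessian regularizer in five dimensions, the condition is $N^{-4/5}\ll\lambda\ll1$, and with the latent on the ball the factor is $2^5=32$.
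The unregularized flow, in contrast, copies $x_i$ with probability $a_i$, so duplication gives the factor two and the density plays no role.
\end{example}

\section{Summary and Open Problems}\label{sec:summary}

For $1\le k<D/2$, the regularized flow both copies and generalizes.
Almost all training points are atoms of the generated law, with masses determined by a problem for one point, and yet this law converges to the data distribution in total variation.
The condition $2k>D$, which stabilizes the velocity, is therefore not necessary for the convergence of the samples.
Below this threshold, the copy probability is governed by $n=N\lambda^{D/(2k)}$, which is of the order of the number of training points within one smoothing length.

Our results are asymptotic at fixed $D$ and do not settle the following questions.
\begin{enumerate}
\item \emph{The box for $k\ge2$.} In this case we determine the copy probability only up to the ratio $V_+/V_-$. It is open whether the cell flow can trap a positive volume on or outside the boundary of the box.
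\item \emph{Rates.} Theorem~\ref{thm:tv} gives no rate. For the $o(N)$ points excluded in Corollary~\ref{cor:total}, we know only that their total mass tends to zero. Both questions call for estimates where $\rho$ is small.
\item \emph{Weak regularization.} For $n\to0$, the capture radius exceeds the spacing of the data, and we expect the total copy probability to tend to one. Corollary~\ref{cor:total}(b) covers only large constant values of $n$.
\item \emph{The borderline case.} For $2k=D$, the parameter $\epsilon$ of~\eqref{eq:cell} does not depend on time and there is no capture radius. Our analysis does not decide whether the generated law then has atoms.
\end{enumerate}

\begin{thebibliography}{99}
\bibitem{adams} R.~A. Adams and J.~J.~F. Fournier, \emph{Sobolev Spaces}, 2nd ed., Academic Press, 2003.
\bibitem{adn} S.~Agmon, A.~Douglis, and L.~Nirenberg, \emph{Estimates near the boundary for solutions of elliptic partial differential equations satisfying general boundary conditions.~I}, Comm. Pure Appl. Math., 12 (1959), pp.~623--727.
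\bibitem{albergo} M.~S. Albergo and E.~Vanden-Eijnden, \emph{Building normalizing flows with stochastic interpolants}, in International Conference on Learning Representations, 2023.
\bibitem{baptista} R.~Baptista, A.~Dasgupta, N.~B. Kovachki, A.~Oberai, and A.~M. Stuart, \emph{Memorization and regularization in generative diffusion models}, arXiv:2501.15785, 2025.
\bibitem{belkin} M.~Belkin, A.~Rakhlin, and A.~B. Tsybakov, \emph{Does data interpolation contradict statistical optimality?}, in International Conference on Artificial Intelligence and Statistics, 2019.
\bibitem{buchanan} S.~Buchanan, D.~Pai, Y.~Ma, and V.~De~Bortoli, \emph{On the edge of memorization in diffusion models}, arXiv:2508.17689, 2025.
\bibitem{carlini} N.~Carlini et al., \emph{Extracting training data from diffusion models}, in USENIX Security Symposium, 2023.
\bibitem{cioranescu} D.~Cioranescu and F.~Murat, \emph{A strange term coming from nowhere}, in Topics in the Mathematical Modelling of Composite Materials, Birkh\"auser, 1997, pp.~45--93.
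\bibitem{devroye} L.~Devroye, \emph{The equivalence of weak, strong and complete convergence in $L_1$ for kernel density estimates}, Ann. Statist., 11 (1983), pp.~896--904.
\bibitem{farghly} T.~Farghly, B.~Dupuis, A.~Durmus, and U.~\c{S}im\c{s}ekli, \emph{Benign overfitting does not occur in diffusion models}, arXiv:2607.02671, 2026.
\bibitem{gao} W.~Gao and M.~Li, \emph{How do flow matching models memorize and generalize in sample data subspaces?}, arXiv:2410.23594, 2024.
\bibitem{kandpal} N.~Kandpal, E.~Wallace, and C.~Raffel, \emph{Deduplicating training data mitigates privacy risks in language models}, arXiv:2202.06539, 2022.
\bibitem{kunkel} L.~Kunkel, A.~Gonz\'alez-Sanz, and S.~Langer, \emph{When do explicit penalties improve flow matching?}, arXiv:2610.15689, 2026.
\bibitem{lipman} Y.~Lipman, R.~T.~Q. Chen, H.~Ben-Hamu, M.~Nickel, and M.~Le, \emph{Flow matching for generative modeling}, in International Conference on Learning Representations, 2023.
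\bibitem{liu} X.~Liu, C.~Gong, and Q.~Liu, \emph{Flow straight and fast: Learning to generate and transfer data with rectified flow}, in International Conference on Learning Representations, 2023.
\bibitem{rauch} J.~Rauch and M.~Taylor, \emph{Potential and scattering theory on wildly perturbed domains}, J. Funct. Anal., 18 (1975), pp.~27--59.
\bibitem{rosenthal} H.~P. Rosenthal, \emph{On the subspaces of $L^p$ $(p>2)$ spanned by sequences of independent random variables}, Israel J. Math., 8 (1970), pp.~273--303.
\bibitem{rt} L.~Ruthotto and E.~Treister, \emph{Explicit regularization for flow matching}, arXiv:2611.19587, 2026.
\bibitem{somepalli} G.~Somepalli, V.~Singla, M.~Goldblum, J.~Geiping, and T.~Goldstein, \emph{Understanding and mitigating copying in diffusion models}, arXiv:2305.20086, 2023.
\bibitem{talwai} P.~Talwai and D.~Simchi-Levi, \emph{Nonparametric regression in Dirichlet spaces: A random obstacle approach}, arXiv:2412.14357, 2024.
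\bibitem{yeats} E.~Yeats, C.~Darwin, F.~Liu, and H.~Li, \emph{Adversarial estimation of topological dimension with harmonic score maps}, arXiv:2312.06869, 2023.
\bibitem{zeno} C.~Zeno, H.~Manor, G.~Ongie, N.~Weinberger, T.~Michaeli, and D.~Soudry, \emph{When diffusion models memorize: Inductive biases in probability flow of minimum-norm shallow neural nets}, arXiv:2506.19031, 2025.
\end{thebibliography}

\end{document}
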